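# Equal Share at Second Order: Sharp Rates for Multiplayer Symmetric Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how close a learner can come to an *equal share* in a repeated $n$-player symmetric zero-sum game. Ge, Wang, Li and Jin showed that behavior cloning falls short by at most $V+1$ in expectation, provided all opponents use the same strategy and the learner's payoff function has total variation $V$. We remove the first assumption and show that the shortfall is of second order. Let $Q$ be the sum of the opponents' *squared* Hellinger steps, and let $D$ be the sum over rounds of the mean *squared* distance between opponents. Against oblivious opponents, the minimax total shortfall is
$$\Theta\big(1+D+\min\{V,\sqrt{VQ},\sqrt n\,Q\}\big).$$
For identical opponents who move by $\rho$ per round, this improves the loss per round from $\rho$ to $\rho^2$ at fixed $n$. Our guarantee also holds with high probability. The same algorithm tracks the best action of each round with the optimal error $(V\log A/T)^{1/3}$ for $V\ge1$, where $A$ is the number of actions and $T$ the number of rounds. Finally, the rate $\rho^2$ persists against adaptive opponents who ignore the last two rounds, but is unattainable against opponents who react immediately.

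## 1 Introduction

In a two-player symmetric zero-sum game, an equilibrium strategy protects a player from losing, whatever the opponent does. Games with three or more players, such as Poker and Mahjong, offer no such protection in general. Ge et al. (2024) proposed to aim directly for an *equal share*, which in the zero-sum normalization means a nonnegative average payoff. They identified two conditions for reaching it: the opponents use a common strategy, and that strategy changes slowly.

Their main results concern a learner whose expected payoff function has total variation at most $V_T\ge1$. Let $u^\dagger$ be the average payoff of an oracle that plays the best action in each round. They proved
$$u_{\rm avg}(T)\ge u^\dagger-C\Big(\frac{V_T}{T}\Big)^{1/3}\Big(\sqrt{\log (A/\delta)}+\log T\Big),\qquad \mathbb E[u_{\rm avg}(T)]\ge-\frac{V_T+1}{T}.\tag{1}$$
The first bound holds with probability $1-\delta$ for a strongly adaptive learner. The second holds for behavior cloning.

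As a function of $V_T$ alone, the second bound is optimal. However, its hard instance spends the budget on abrupt jumps between pure strategies, whereas a large pool of players tends to move in small steps. Moreover, neither bound secures an equal share if the opponents differ slightly. This raises a first question:

> **What is the exact price of opponents who drift gradually and are only approximately alike?**

The two bounds in (1) also belong to different algorithms, and the better choice depends on quantities that the learner cannot see. This raises a second question:

> **Can one algorithm pay only that price and still exploit weak opponents at the optimal rate?**

This paper answers both questions. Our contributions are as follows.

1. On the first question, we show that both costs are quadratic. Heterogeneity costs the mean squared distance between opponents, with no dependence on $n$ or $A$ (Section 4). Drift costs the squared step length, under a two-round imitation rule that we call *tested cloning* (Theorem 3).

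2. On the second question, we give one algorithm that needs no variation budget and improves both bounds in (1) simultaneously, with high probability (Theorem 5).

3. We prove lower bounds that match up to absolute constants (Theorems 6 and 7). We also show that a restriction on the opponents' reaction time is necessary for the quadratic drift rate (Theorem 8).

The table compares per-round errors for fixed $n$ and oblivious opponents, omitting terms of order $1/T$.

| Setting | Ge et al. (2024) | This paper |
|---|---|---|
| Equal share, Hellinger steps at most $\rho$ | $O(\rho)$ | $\Theta(\rho^2)$ |
| Equal share, total variation steps at most $\rho$ | $O(\rho)$ | $O(\rho^{3/2})$ |
| Equal share, fixed opponents with mean squared distance $d$ | not covered | $\Theta(d)$ |
| Gap to $u^\dagger$, with $1\le V_T\le T/\log A$ and $A\ge5$ | $O\big((V_T/T)^{1/3}(\sqrt{\log A}+\log T)\big)$ | $\Theta\big((V_T\log A/T)^{1/3}\big)$ |

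### 1.1 Related work

**Equal share and imitation.** The model is that of Ge et al. (2024), and to our knowledge (1) contains the best previous guarantees for changing opponents. Our equal-share lower bounds build on their majority and minority games. For two players, Duersch et al. (2012) showed that rock-paper-scissors cycles are what makes imitation exploitable, and Ueda (2022) studied unbeatable imitation with more players. Feldman et al. (2010) and Ablin and Cohen (2025) used imitation to play two-player symmetric games without seeing payoffs.

**Proportional imitation.** Tested cloning is a version of the proportional imitation rule of Schlag (1998), with the candidate actions and their scores taken from different rounds. It is classical that such a replicator step gains the variance of the payoff. Our observation is that this gain cancels the first-order cost of drift, through a standard change-of-measure inequality. Han and Niles-Weed (2024) found a second-order effect for permutation mixtures, in $\chi^2$ divergence, that resembles our heterogeneity bound. Our bound instead follows from an identity for zero-sum games.

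**Dynamic regret and safe learning.** The exponent $1/3$ and the restarting argument come from Besbes et al. (2015), and (1) relies on Daniely et al. (2015). Aggregating a geometric grid of learners is standard (e.g., Zhang et al., 2018), and we claim no new technique for removing the logarithm. Squared path lengths appear in Zhang et al. (2017), under curvature assumptions that linear payoffs do not satisfy.

Constant regret to a baseline was obtained by Even-Dar et al. (2008) and Sani et al. (2014), and applied to two-player games by Müller et al. (2025). Those bounds control realized or expected payoffs. We add a small fee and a drawdown rule, in the spirit of Grossman and Zhou (1993), to control $u_{\rm avg}(T)$ with high probability.

## 2 Preliminaries

**Notation.** Throughout, $n\ge3$, $m:=n-1$, $T\ge3$, and $\mathcal A$ is a set of $A\ge2$ actions. For $f:\mathcal A\to\mathbb R$ and $p,q\in\Delta(\mathcal A)$, we write
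$$f(p)=\langle p,f\rangle,\qquad {\rm TV}(p,q)=\tfrac12\|p-q\|_1,\qquad H(p,q)=\|\sqrt p-\sqrt q\|_2 .$$
The letters $c,C$ denote positive absolute constants whose values may change.

### 2.1 Games and learning protocol

**Symmetric zero-sum games.** A game is a function $U:\mathcal A^n\to[-1,1]$ that is symmetric in its last $m$ arguments and satisfies $\sum_{i=1}^nU(a_i,a_{-i})=0$. Player $i$ receives $U(a_i,a_{-i})$. We extend $U$ multilinearly to mixed strategies and signed vectors.

**Learning protocol.** The learner is player 1 and knows $U$. In round $t$ she chooses a strategy $x^t$, and each opponent $i\in\{2,\dots,n\}$ chooses $y_i^t$. Actions $a^t_i$ are drawn independently from these strategies, and the learner observes only the actions. We set
$$u^t=U(\cdot,y_2^t,\dots,y_n^t),\qquad g^t=U(\cdot,a^t_{-1}),$$
$$u_{\rm avg}(T)=\frac1T\sum_{t=1}^Tu^t(x^t),\qquad u^\dagger=\frac1T\sum_{t=1}^T\max_a u^t(a).$$
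We write $\bar y^t=\frac1m\sum_iy^t_i$, and $\hat y^t$ for the empirical distribution of $a_2^t,\dots,a_n^t$. The *shortfall* is $-T\,u_{\rm avg}(T)$.

**Types of opponents.** Let $\mathcal F_t$ be generated by the opponents' private random seed and all actions up to round $t$. We distinguish three nested classes.

- *Adaptive* opponents: each $y_i^t$ is $\mathcal F_{t-1}$-measurable.
- *Delayed* opponents: each $y_i^t$ is $\mathcal F_{\max\{t-3,0\}}$-measurable, so it may depend on everything except the last two rounds.
- *Oblivious* opponents: the strategy sequence is fixed in advance, as in the problem class of Ge et al. (2024).

### 2.2 Measures of drift and heterogeneity

Define
$$\nu_t=\|u^{t+1}-u^t\|_\infty,\qquad h_t^2=\frac1m\sum_{i=2}^nH^2(y_i^{t+1},y_i^t),\qquad d_t=\binom m2^{-1}\sum_{2\le i<j\le n}{\rm TV}(y_i^t,y_j^t)^2,$$
$$V_T=\sum_{t<T}\nu_t,\qquad Q_T=\sum_{t<T}h_t^2,\qquad D_T=\sum_{t\le T}d_t .$$
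We call $d_t$ the *heterogeneity* of the opponents' profile. Identical opponents have $D_T=0$. Unless the opponents are oblivious, these quantities may be random.

## 3 Insufficiency of Behavior Cloning under Gradual Drift

Behavior cloning repeats an opponent's previous action. The next example shows that its first-order loss is real even on smooth paths.

**Example 1 (Rotating rock-paper-scissors).** Fix $n$ and let $U(a_1,a_{-1})=\frac1m\sum_{i\ge2}R(a_1,a_i)$, where $R$ is the rock-paper-scissors matrix. The opponents' common strategy travels along a circle of Euclidean radius $r\le1/6$ around the uniform strategy. It turns by the angle $\rho/r\le1$ in each round.

On the plane of vectors with sum zero, $R$ is $\sqrt3$ times a quarter turn. For one direction of travel, cloning therefore earns in expectation
$$(y^{t-1})^\top Ry^t=-\sqrt3\,r^2\sin(\rho/r)=-\Theta(r\rho)$$
in each round $t\ge2$.

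Take $\rho=T^{-1/2}$ with $T$ large, so that $V_T=\Theta(\sqrt T)$ and $Q_T=\Theta(1)$. For constant $r$, cloning has expected shortfall $\Theta(\sqrt T)$. For $r=\rho^{1/3}$ it has expected shortfall $\Theta(T^{1/3})$, and the first bound in (1) is negative as well, because $u^\dagger=\Theta(r)$. Our algorithms have shortfall $O(1)$ in both cases.

**Fluctuations.** Against a fixed common strategy, the payoffs $u^t(a_2^{t-1})$ of cloning are i.i.d. with mean zero. Unless they vanish, the shortfall is of order $\sqrt T$ with constant probability. Our algorithms remove this effect too.

## 4 The Price of Heterogeneous Opponents

Ge et al. (2024) showed that opponents with different strategies can deny the learner an equal share. Here we determine by how much.

**Proposition 1.** *In every game, if $y_2,\dots,y_n$ have average $\bar y$ and heterogeneity $d$, then*
$$|U(\bar y,y_2,\dots,y_n)|\le4d .$$

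Replacing the opponents by $\bar y$ one at a time would give only $O(n\sqrt d)$. The zero-sum constraint removes both the factor $n$ and the square root. No better order is possible, even for a learner who knows the opponents' strategies.

**Proposition 2.** *For all $n\ge3$, $A\ge2$ and $d\in(0,1]$, there are a game and a profile of heterogeneity at most $d$ such that $\max_aU(a,y_2,\dots,y_n)\le-d/12$.*

## 5 Algorithms with Sharp Guarantees

We first treat equal share alone, then add the comparison with $u^\dagger$, and finally give lower bounds.

### 5.1 Tested cloning

**Algorithm 1 (Tested cloning).** Fix $\eta\in[\frac1{2\sqrt n},\frac12]$, with default value $\eta=\frac1{2\sqrt n}$. Let $z^1,z^2$ be uniform. In round $t\ge3$, play
$$z^t(a)=\hat y^{t-2}(a)\Big(1+\eta\big(g^{t-1}(a)-g^{t-1}(\hat y^{t-2})\big)\Big).$$

Equivalently, the learner draws two actions $a,b$ independently from $\hat y^{t-2}$ and tests them against the opponents' actions in round $t-1$. She plays $a$ with probability $\frac12+\frac\eta2(g^{t-1}(a)-g^{t-1}(b))$, and $b$ otherwise. This takes two evaluations of $U$ per round.

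To see why the test helps, let $\sigma^2$ be the variance of the payoff function under the opponents' strategy. A Hellinger step of length $h$ costs a cloner about $h\sigma$, while the test gains about $\eta\sigma^2$. The net loss is $O(h^2/\eta)$, whatever the value of $\sigma$.

**Theorem 3 (Second-order guarantee).** *For adaptive opponents, let $B_T=3V_T$. For delayed opponents, one may instead take*
$$B_T=\frac{36\,Q_T}{\eta}+\eta\min\{2V_T,\,4nQ_T\}.$$
*With either choice, tested cloning satisfies $\mathbb E[u_{\rm avg}(T)]\ge-\big(2+\mathbb E[4D_T+B_T]\big)/T$. Moreover, with probability at least $1-\delta$,*
$$u_{\rm avg}(T)\ge-\frac{2+4D_T+B_T+80\log(1/\delta)}{T}.$$

The first choice recovers the cloning bound in (1) up to a constant factor, and extends it to high probability and to heterogeneous opponents. With the default $\eta$, the second choice gives $B_T\le74\sqrt n\,Q_T$. Hellinger steps of length $\rho$ thus cost $O(\sqrt n\rho^2)$ per round.

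Near the boundary of the simplex, a small total variation step can be much larger in Hellinger distance. The same algorithm still beats the first-order rate in that case.

**Proposition 4.** *Suppose that delayed opponents use a common strategy $y^t$ with ${\rm TV}(y^{t+1},y^t)\le\rho$ for all $t$. Then tested cloning with the default $\eta$ satisfies*
$$\mathbb E[u_{\rm avg}(T)]\ge-67\,n\rho^{3/2}-6/T .$$

### 5.2 One algorithm for both benchmarks

Tested cloning only plays actions that the opponents have used, so it can miss large gains. We therefore mix it with a second learner $w^t$. For each $\ell\in\{1,2,4,\dots,2^{\lceil\log_2T\rceil}\}$, run Hedge on the payoffs $g^t$, tuned to horizon $\ell$ and restarted every $\ell$ rounds. Let $w^t$ be the mixture of these learners chosen by one more copy of Hedge, tuned to horizon $T$.

**Algorithm 2 (Guarded exploitation).** Given $T$ and $\delta\in(0,1/2]$, set
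$$L=\log\frac{5T}\delta,\qquad\gamma=\min\Big\{\frac1{8L},\sqrt{\frac{\log T}{LT}}\Big\},\qquad\kappa=2L\gamma,\qquad p_1=\frac\gamma2 .$$
In round $t$:

1. Play $x^t=(1-p_t)z^t+p_tw^t$, where $z^t$ comes from Algorithm 1.
2. Compute $\zeta_t=g^t(w^t)-g^t(z^t)-\kappa$ and $\tilde p_{t+1}=p_t(1+\gamma\zeta_t)$.
3. With $M_t=\max_{s\le t}p_s$, set $p_{t+1}=\min\{1,\ \tilde p_{t+1},\ (\tilde p_{t+1}+M_t)/2\}$.

Step 3 sets aside half of any gain above the previous record. This reserve and the fee $\kappa$ together pay for the sampling noise in $g^t$.

**Theorem 5 (Main theorem).** *Run Algorithm 2 with the default $\eta$ in any game against adaptive opponents. With probability at least $1-\delta$, the following hold simultaneously:*
$$u_{\rm avg}(T)\ge u^\dagger-C\Big(\frac{V_T\log A}{T}\Big)^{1/3}-C\sqrt{\frac{\log A+\log T\cdot\log(T/\delta)}{T}},\tag{2}$$
$$u_{\rm avg}(T)\ge-C\,\frac{V_T+D_T+\log(1/\delta)}{T},\tag{3}$$
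*and, if the opponents are delayed (in particular, if they are oblivious),*
$$u_{\rm avg}(T)\ge-C\,\frac{\sqrt n\,Q_T+D_T+\log(1/\delta)}{T}.\tag{4}$$
*Bounds (2) and (3) hold for every admissible $\eta$. For every such $\eta$, the expected shortfall exceeds that of tested cloning by at most $1$.*

When the variation is bounded by a budget of at least $1$, inequality (2) implies the first bound in (1). It removes the factor $\log T$ from the leading term and replaces $\sqrt{\log A}$ by $(\log A)^{1/3}$. For exactly stationary opponents, (2) is weaker than the usual Hedge bound by a logarithmic factor. In return, (3) gives a shortfall of $O(\log(1/\delta))$ when those opponents are identical.

### 5.3 Matching lower bounds

Let $\mathcal G(n,A,V,Q,D)$ consist of all pairs of a game and an oblivious strategy sequence with $V_T\le V$, $Q_T\le Q$ and $D_T\le D$. All lower bounds allow the learner to know the game and the budgets.

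**Theorem 6 (Minimax shortfall).** *Let $n\ge3$, $A\ge2$ and $V,Q,D\in[0,T]$, and put $W=\min\{V,\sqrt{VQ},\sqrt n\,Q\}$. Then*
$$c\,(1+D+W)\ \le\ \inf_{\rm Alg}\ \sup_{\mathcal G(n,A,V,Q,D)}\mathbb E[-T\,u_{\rm avg}(T)]\ \le\ 2+4D+74W .$$

Tested cloning attains the upper bound. The default $\eta$ suffices except in the range $Q<V<nQ$, where we take $\eta=\frac12\sqrt{Q/V}$. For fixed $n$, the default is optimal up to a constant in every range.

**Theorem 7 (Gap to the oracle).** *For all $n\ge3$, $A\ge5$, $V\in(0,T]$ and every algorithm, there are a game and identical oblivious opponents with $V_T\le V$ such that*
$$\mathbb E[u_{\rm avg}(T)]\le u^\dagger-c\min\big\{1,(V\log A/T)^{1/3}\big\}.$$

For $V\ge1$, this matches (2) with $\delta=1/T$ up to an absolute constant. Our last result shows that the delay assumption in (4) cannot be dropped.

**Theorem 8 (Immediate reaction).** *Let $\rho\in(0,1]$ and $T\ge4/\sqrt\rho$. In the three-player majority game, there are identical adaptive opponents with $h_t\le\rho$ and $\nu_t\le\rho$ for all $t$ against whom every algorithm has $\mathbb E[u_{\rm avg}(T)]\le-c\rho$.*

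For three players and Hellinger steps of length $\rho$, the optimal long-run loss per round against identical opponents is therefore $\Theta(\rho)$ if they react at once. It is $\Theta(\rho^2)$ if they are delayed.

## 6 Conclusion

Small departures from identical, stationary opponents cost only their square, and one algorithm pays this price while exploiting weak opponents at the optimal rate. Three questions remain open. We do not know the rate when opponents ignore only the last round, nor the exact exponent in $[3/2,2]$ for total variation steps. We also do not know whether the term $\sqrt{VQ}$ can be attained, uniformly in $n$, without tuning $\eta$.

## Appendix A Extended Preliminaries

### A.1 Standard tools

**Hellinger distance.** $H$ is a metric and $\|p-q\|_1\le2H(p,q)$. Its square is jointly convex and subadditive over product distributions. Hence
$$H(\bar y^{t+1},\bar y^t)\le h_t,\qquad\nu_t^2\le\min\{2\nu_t,\,4nh_t^2\}.\tag{5}$$

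**Hoeffding's lemma.** If $Z$ lies in an interval of length $b$, then $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2b^2/8}$ for all real $\lambda$.

**Hedge.** With $N$ experts, payoffs in $[-1,1]$ and a learning rate tuned to horizon $\ell$, Hedge has regret at most $\sqrt{2\ell\log N}$ on every sequence of at most $\ell$ rounds (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

### A.2 Two-action games

Given $\phi:\{0,\dots,n\}\to[-1,1]$, define a game on $\{0,1\}$ by
$$U(a_1,\dots,a_n)=(a_1-K/n)\,\phi(K),\qquad K=a_1+\dots+a_n.\tag{6}$$
This game is symmetric and zero-sum, with payoffs in $[-1,1]$. For $A>2$ we add copies of action $0$. The *majority game* has $\phi(K)={\rm sign}(2K-n)$, with ${\rm sign}(0)=0$.

**Lemma 9.** *In the majority game, let every opponent play $1$ with probability $\frac12+\xi$. Then the learner's payoff function is*
$$u_\xi(a)=\big(a-\tfrac12-\xi\big)\Gamma_\xi,\qquad\Gamma_\xi=\frac mn\,\mathbb E\,{\rm sign}(S),$$
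*where $S$ is a sum of $n-2$ independent signs of mean $2\xi$. Moreover, $\Gamma_{-\xi}=-\Gamma_\xi$, and for $0<\xi\le\frac14$ we have $c\min\{1,\sqrt n\,\xi\}\le\Gamma_\xi\le1$.*

*Proof.* Let $p=\frac12+\xi$, $J\sim{\rm Bin}(m,p)$ and $J'\sim{\rm Bin}(m-1,p)$. Then
$$u_\xi(1)=\tfrac1n\mathbb E[(m-J)\phi(J+1)]=\tfrac mn(1-p)\,\mathbb E\phi(J'+1),$$
$$u_\xi(0)=-\tfrac1n\mathbb E[J\phi(J)]=-\tfrac mn\,p\,\mathbb E\phi(J'+1).$$
Since $\phi(J'+1)={\rm sign}(2J'-(n-2))$, the formula follows. Oddness and the upper bound are immediate.

For the lower bound, put $N=n-2$, $\mu=2\xi$ and $\beta={\rm artanh}\,\mu\ge\mu$. We have $\mathbb P(S=s)=e^{2\beta s}\,\mathbb P(S=-s)$, so $\mathbb E\,{\rm sign}(S)=\mathbb E\tanh(\beta|S|)$. Also $\mathbb ES^2=N+N(N-1)\mu^2$, and
$$\mathbb ES^4=3N^2-2N+N(N-1)(6N-8)\mu^2+N(N-1)(N-2)(N-3)\mu^4\le3(\mathbb ES^2)^2 .$$
The Paley–Zygmund inequality gives $\mathbb P(|S|\ge\sqrt N/2)\ge3/16$. Hence $\mathbb E\,{\rm sign}(S)\ge\frac3{16}\tanh(\xi\sqrt N)$, and $N\ge n/3$ completes the proof. ∎

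## Appendix B Proofs for Section 4

### B.1 Proof of Proposition 1

Write $y=(y_2,\dots,y_n)$. For distinct opponents $i,j$, let $y_{-ij}$ list the strategies of the other $n-3$ opponents, and define
$$G_{ij}(p,q,r)=U(p,q,r,y_{-ij})-U(q,p,r,y_{-ij}).$$
The form $G_{ij}=G_{ji}$ is trilinear, antisymmetric in $(p,q)$, and bounded in absolute value by $2\|p\|_1\|q\|_1\|r\|_1$.

If the learner plays $y_j$, the zero-sum condition reads $U(y_j,y)+\sum_{i\ge2}U(y_i,y_j,y_{-i})=0$. Therefore
$$n\,U(y_j,y)=\sum_{i\ge2}\big[U(y_j,y_i,y_{-i})-U(y_i,y_j,y_{-i})\big]=\sum_{i\ne j}G_{ij}(y_j,y_i,y_j).$$
Sum over $j$ and group the two terms of each pair. Using antisymmetry twice,
$$nm\,U(\bar y,y)=\sum_{i<j}G_{ij}(y_j,\,y_i,\,y_j-y_i)=\sum_{i<j}G_{ij}(y_j-y_i,\,y_i,\,y_j-y_i).$$
The last sum is at most $8\binom m2d$ in absolute value. Thus $|U(\bar y,y)|\le4(m-1)d/n\le4d$. ∎

### B.2 Proof of Proposition 2

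We use the games (6), with all unspecified values of $\phi$ equal to zero.

*Case $d\ge2/m$.* Let $k=\lfloor dm/2\rfloor$, so that $dm/4\le k\le m/2$. Let $k$ opponents play $1$ and the others play $0$. The heterogeneity is $\frac{2k(m-k)}{m(m-1)}\le\frac{2k}m\le d$. With $\phi(k)=1$ and $\phi(k+1)=-1$, the two actions earn $-k/n$ and $-(m-k)/n$. Both are at most $-d/6$.

*Case $d<2/m$.* Let one opponent play $1$ with probability $\epsilon=\sqrt{dm/2}$, and let the others play $0$. The heterogeneity is $2\epsilon^2/m=d$. With $\phi(1)=\epsilon/4$ and $\phi(2)=-1$,
$$u(0)=-\frac{\epsilon^2}{4n}\le-\frac d{12},\qquad u(1)=\frac{(1-\epsilon)\epsilon m}{4n}-\frac{\epsilon(m-1)}n\le-\frac{\epsilon m}{4n}\le u(0).\qquad∎$$

## Appendix C Proofs for Section 5

Section C.1 analyzes tested cloning, Section C.2 proves Theorem 5, and Section C.3 proves the lower bounds.

### C.1 Guarantees for tested cloning

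The next lemma measures the gain from the test. It holds against adaptive opponents.

**Lemma 10.** *For $3\le t\le T$, let $f_t:\mathcal A\to[-1,1]$ be $\mathcal F_{t-3}$-measurable, and let $\sigma_t^2$ be its variance under $\bar y^{t-2}$. Define $X_t$ by*
$$f_t(z^t)=f_t(\bar y^{t-2})+\frac\eta8\sigma_t^2-\eta\|u^{t-1}-f_t\|_\infty^2-X_t.\tag{7}$$
*Then $\mathbb E\sum_tX_t\le0$, and $\sum_tX_t\le80\log(1/\delta)$ with probability at least $1-\delta$.*

*Proof.* Let $\lambda=1/40$. We first show that $\mathbb E[e^{\lambda X_t}\mid\mathcal F_{t-3}]\le1$. Abbreviate $f=f_t$, $\sigma=\sigma_t$, $q=\bar y^{t-2}$ and $\hat y=\hat y^{t-2}$. Put $s^2={\rm Var}_{\hat y}(f)\le1$ and $\epsilon=\|u^{t-1}-f\|_\infty$. By the definition of $z^t$,
$$f(z^t)=f(\hat y)+\eta\,{\rm Cov}_{\hat y}(g^{t-1},f).$$

*Step 1: the test round.* Condition on $\mathcal F_{t-2}$, which fixes $f$, $\hat y$ and $u^{t-1}$. The covariance above lies in $[-s,s]$, and its conditional mean is
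$${\rm Cov}_{\hat y}(u^{t-1},f)\ge s^2-\epsilon s\ge\tfrac34s^2-\epsilon^2 .$$
Since $\lambda^2\eta^2s^2/2\le\lambda\eta s^2/4$, Hoeffding's lemma gives
$$\mathbb E[e^{\lambda X_t}\mid\mathcal F_{t-2}]\le e^{\lambda(Y+\eta\sigma^2/8)},\qquad Y:=f(q)-f(\hat y)-\tfrac\eta2s^2 .$$

*Step 2: the candidate round.* In this step all expectations are conditional on $\mathcal F_{t-3}$. The variables $\xi_i=f(a_i^{t-2})-f(q)$ are independent. Their average $\bar\xi=f(\hat y)-f(q)$ has mean zero, and $\frac1m\sum_i\mathbb E\xi_i^2=\sigma^2$. Hence $\mathbb E\bar\xi^2\le\sigma^2/m$.

Since $s^2=\frac1m\sum_i\xi_i^2-\bar\xi^2$ and $m\ge2$, we get $\sigma^2/2\le\mathbb Es^2\le\sigma^2$. Using $\eta\ge\frac1{2\sqrt n}\ge\frac1{2m}$,
$$\mathbb EY\le-\frac{\eta\sigma^2}4,\qquad\mathbb EY^2\le\frac{2\sigma^2}m+\frac{\eta^2\sigma^2}2\le5\eta\sigma^2 .$$
We have $Y\le2$, and $e^x\le1+x+x^2$ for $x\le1$. Therefore
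$$\mathbb Ee^{\lambda Y}\le\exp\big(-\lambda\eta\sigma^2/4+5\lambda^2\eta\sigma^2\big)=e^{-\lambda\eta\sigma^2/8}.$$
Together with Step 1, this proves the claim.

*Step 3: summation.* The variable $X_t$ is $\mathcal F_{t-1}$-measurable, and $\mathcal F_{t-1}$ is the conditioning field for $X_{t+2}$. By the tower rule, $\mathbb E\exp(\lambda\sum X_t)\le1$ when the sum runs over the even $t$, and likewise over the odd $t$. Cauchy–Schwarz gives $\mathbb E\exp(\frac1{80}\sum_{t=3}^TX_t)\le1$. The two conclusions follow from Jensen's and Markov's inequalities. ∎

#### C.1.1 Proof of Theorem 3

The first two rounds contribute at least $-2$ to the total payoff.

*Adaptive opponents.* Apply Lemma 10 with $f_t=u^{t-2}$. Proposition 1 gives $f_t(\bar y^{t-2})\ge-4d_{t-2}$. Also $\eta\nu_{t-2}^2\le\nu_{t-2}$ and $\|u^t-f_t\|_\infty\le\nu_{t-2}+\nu_{t-1}$. Hence (7) yields
$$u^t(z^t)\ge-4d_{t-2}-2\nu_{t-2}-\nu_{t-1}-X_t .$$
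Summing over $t$ proves both claims with $B_T=3V_T$.

*Delayed opponents.* Now $u^t$ is $\mathcal F_{t-3}$-measurable, so we may take $f_t=u^t$. Write $p=\bar y^t$, $q=\bar y^{t-2}$ and $H=H(p,q)$. We use the identity
$$p-q=(\sqrt p-\sqrt q)^2+2\sqrt q\,(\sqrt p-\sqrt q).$$
By Cauchy–Schwarz and $\eta\le1/2$,
$$u^t(p)-u^t(q)=\langle p-q,\ u^t-u^t(q)\rangle\le2H^2+2H\sigma_t\le\frac{9H^2}\eta+\frac\eta8\sigma_t^2 .$$
The last term is cancelled by the gain in (7). Proposition 1 gives $u^t(p)\ge-4d_t$, and (5) gives $H^2\le2h_{t-2}^2+2h_{t-1}^2$. Thus
$$u^t(z^t)\ge-4d_t-\frac{18}\eta\big(h_{t-2}^2+h_{t-1}^2\big)-\eta\nu_{t-1}^2-X_t .$$
Sum over $t$, bound $\sum_t\nu_t^2$ by (5), and apply Lemma 10. ∎

#### C.1.2 Proof of Proposition 4

We may assume $\rho>0$. Let $\nu=\min\{2,2n\rho\}$, which bounds every $\nu_t$. Set $\theta=8\sqrt{\nu/\eta}\ge4\nu$, and define
$$\psi(v)={\rm sign}(v)\max\{|v|-\theta,0\},\qquad\Phi_t=\langle y^t,\psi(u^t)\rangle\in[-1,1].$$
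Fix $t\ge3$ and let $q=y^{t-2}$. We have $u^t(y^t)=0$, $\|q-y^t\|_1\le4\rho$ and $|v-\psi(v)|\le\theta$. Hence
$$u^t(q)=\langle q-y^t,u^t\rangle\ge-4\rho\theta+\Phi_{t-2}-\Phi_t+\langle q,\ \psi(u^t)-\psi(u^{t-2})\rangle .$$
The function $\psi(u^t)-\psi(u^{t-2})$ is bounded by $2\nu$ in absolute value, and it vanishes where $|u^t|\le\theta/2$. By Markov's inequality, the last inner product is at least
$$-\frac{8\nu}{\theta^2}\langle q,(u^t)^2\rangle=-\frac\eta8\langle q,(u^t)^2\rangle .$$

Now apply Lemma 10 with $f_t=u^t$. Since $u^{t-2}(q)=0$, we have $|u^t(q)|\le2\nu$, so $\sigma_t^2\ge\langle q,(u^t)^2\rangle-4\nu^2$. Then (7) gives
$$u^t(z^t)\ge\Phi_{t-2}-\Phi_t-4\rho\theta-\tfrac32\eta\nu^2-X_t .$$
For the default $\eta$ we have $4\rho\theta\le64n^{3/4}\rho^{3/2}$. Also $\nu^2\le4(n\rho)^{3/2}$, so $\frac32\eta\nu^2\le3n\rho^{3/2}$. The $\Phi$ terms telescope to at least $-4$, and the first two rounds contribute at least $-2$. Taking expectations proves the claim. ∎

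### C.2 Proof of Theorem 5

We first bound the dynamic regret of $w^t$, and then compare $x^t$ with its two components.

**Lemma 11.** *With probability at least $1-\delta/5$,*
$$\sum_tu^t(w^t)\ge Tu^\dagger-CT^{2/3}(V_T\log A)^{1/3}-C\sqrt{T(\log A+L)} .$$

*Proof.* The grid has at most $T$ elements, each at most $2T$. Fix a grid element $\ell$. It divides time into at most $3T/\ell$ blocks. Let $b^t$ maximize $u^s$, where $s$ is the first round of the block containing $t$. Then $b^t$ is $\mathcal F_{t-1}$-measurable, and $\max_au^t(a)-u^t(b^t)\le2\|u^t-u^s\|_\infty$. Therefore
$$\sum_tu^t(b^t)\ge Tu^\dagger-2\ell V_T .$$
The two layers of Hedge give
$$\sum_t\big(g^t(b^t)-g^t(w^t)\big)\le3T\sqrt{2\log A/\ell}+\sqrt{2T\log T}.$$
By Azuma's inequality and a union bound, with probability at least $1-\delta/5$ we may replace $g^t$ by $u^t$ here, for all $\ell$ at once, at a cost of $C\sqrt{TL}$.

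Let $\ell^*=(T\sqrt{\log A}/V_T)^{2/3}$, which is infinite if $V_T=0$. Since $V_T\le2T$, we have $\ell^*\ge1/2$. Choose the smallest grid element $\ell\ge\min\{\ell^*,T\}$. It satisfies $\ell\le2\ell^*$, and the lemma follows. ∎

**Lemma 12.** *We have $\mathbb E\sum_tu^t(x^t)\ge\mathbb E\sum_tu^t(z^t)-1$. Moreover, each of the following holds with probability at least $1-\delta/5$:*
$$\sum_tu^t(x^t)\ge\sum_tu^t(z^t)-1,\qquad\sum_tu^t(x^t)\ge\sum_tu^t(w^t)-C\sqrt{TL\log T}.$$

*Proof.* Let $r_t=g^t(w^t)-g^t(z^t)\in[-2,2]$. Its conditional mean given $\mathcal F_{t-1}$ is $\bar r_t=u^t(w^t)-u^t(z^t)$. We have $\kappa\le\frac14$, $\zeta_t^2\le6$ and $\gamma|\zeta_t|\le\frac12$, so $p_t\in(0,1]$.

*Comparison with $z^t$.* We claim that $\tilde p_{t+1}-p_{t+1}\ge M_{t+1}-M_t$. This is clear if $M_{t+1}=M_t$. Otherwise it follows from $M_{t+1}=p_{t+1}\le(\tilde p_{t+1}+M_t)/2$. Summing the identity $\gamma p_t\zeta_t=\tilde p_{t+1}-p_t$ now gives
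$$\sum_tp_t\zeta_t\ge\frac{p_{T+1}+M_{T+1}-2p_1}\gamma\ge\frac{M_T}\gamma-1.\tag{8}$$
In particular, $\mathbb E\sum_tp_t\bar r_t=\mathbb E\sum_tp_tr_t\ge-1$, which is the claim in expectation.

Put $q_t=p_t/M_t\le1$ and $\omega_t=q_t(\zeta_t-\bar r_t)$. By Hoeffding's lemma,
$$\mathbb E[e^{\kappa\omega_t/2}\mid\mathcal F_{t-1}]\le e^{\kappa^2(q_t^2-q_t)/2}\le1 .$$
By Markov's inequality and a union bound, with probability at least $1-Te^{-L}=1-\delta/5$ we have $\sum_{t=s}^T\omega_t\le2L/\kappa=1/\gamma$ for every $s$. On this event, setting $M_0=0$,
$$\sum_tp_t(\zeta_t-\bar r_t)=\sum_tM_t\omega_t=\sum_{s=1}^T(M_s-M_{s-1})\sum_{t=s}^T\omega_t\le\frac{M_T}\gamma .$$
Subtracting this from (8) gives $\sum_tp_t\bar r_t\ge-1$, as required.

*Comparison with $w^t$.* If $T<64L\log T$, the claim is trivial. Otherwise $\gamma=\sqrt{\log T/(LT)}\ge1/T$. Let $\Psi(p)=\log p-p$, which is maximized at $p=1$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$,
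$$\Psi(\tilde p_{t+1})-\Psi(p_t)\ge\gamma(1-p_t)\zeta_t-6\gamma^2 .$$
We also claim that
$$\Psi(p_{t+1})\ge\Psi(\tilde p_{t+1})-\log(M_{t+1}/M_t).$$
This is clear if $p_{t+1}\in\{1,\tilde p_{t+1}\}$. Otherwise $M_{t+1}=p_{t+1}=(\tilde p_{t+1}+M_t)/2<\tilde p_{t+1}$. The AM–GM inequality then gives $\tilde p_{t+1}/p_{t+1}\le M_{t+1}/M_t$, which proves the claim.

Summing the two displays yields $\gamma\sum_t(1-p_t)\zeta_t\le2\log(1/p_1)+6\gamma^2T$. Therefore
$$\sum_t(1-p_t)r_t\le\frac{2\log(2/\gamma)}\gamma+6\gamma T+\kappa T\le C\sqrt{TL\log T}.$$
By Azuma's inequality, replacing $r_t$ by $\bar r_t$ costs at most $C\sqrt{TL}$ with probability at least $1-\delta/5$. ∎

*Proof of Theorem 5.* The proof of Theorem 3 bounds $\sum_tu^t(z^t)$ whether or not the learner actually plays $z^t$. Apply it at confidence $\delta/5$ for each available choice of $B_T$. A union bound over these events and the three events of Lemmas 11 and 12 gives (2), (3) and (4). The statement about the expected shortfall is the first part of Lemma 12. ∎

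### C.3 Matching lower bounds

In Theorems 6 and 7 we draw an oblivious sequence at random, with every realization obeying the budgets. For any algorithm, some realization is at least as bad as the average.

#### C.3.1 Proof of Theorem 6

*Upper bound.* We apply Theorem 3 in three cases.

- If $V\le Q$, then $W=V$, and we use $B_T=3V_T$.
- If $Q<V<nQ$, then $W=\sqrt{VQ}$. The choice $\eta=\frac12\sqrt{Q/V}$ is admissible and gives $B_T\le73W$.
- If $V\ge nQ$, then $W=\sqrt n\,Q$. The default $\eta$ gives $B_T\le74W$.

*Lower bound.* It suffices to force shortfalls of order $1$, $D$ and $W$ separately.

For the first, use the majority game and let all opponents play the same random pure action forever. No action has positive payoff, and the first round has expected payoff $-m/(2n)\le-1/3$.

For the second, assume $D>0$ and repeat the profile of Proposition 2 with $d=D/T$. Then $V_T=Q_T=0$, and the shortfall is at least $D/12$.

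For the third, we may assume $W\ge1$, so that $V\ge1$ and $Q>0$. Use the majority game, and set
$$\tau=\lfloor V\rfloor,\qquad\epsilon=\min\big\{1/4,\sqrt{Q/(8\tau)}\big\}.$$
In round $t$, every opponent plays $1$ with probability $\frac12+\xi_t$. The values $\xi_1,\dots,\xi_\tau$ are independent and uniform on $\{\pm\epsilon\}$, and $\xi_t=0$ for $t>\tau$. Lemma 9 gives
$$u_0\equiv0,\qquad\|u_{\pm\epsilon}\|_\infty\le\|u_\epsilon-u_{-\epsilon}\|_\infty=\Gamma_\epsilon\le1,\qquad\tfrac12(u_\epsilon+u_{-\epsilon})\equiv-\epsilon\Gamma_\epsilon .$$
The strategy changes at most $\tau$ times. Each change has squared Hellinger length at most $2-2\sqrt{1-4\epsilon^2}\le8\epsilon^2$. Hence $V_T\le V$, $Q_T\le Q$ and $D_T=0$.

Since $x^t$ is independent of $\xi_t$, the expected shortfall equals
$$\tau\epsilon\Gamma_\epsilon\ge c\,\tau\min\{\epsilon,\sqrt n\,\epsilon^2\}.$$
If $\epsilon=1/4$, this is at least $cV$. Otherwise it is at least $c\min\{\sqrt{VQ},\sqrt n\,Q\}$. ∎

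#### C.3.2 Proof of Theorem 7

We follow Assouad's hypercube method. The opponents are mostly idle, so that a larger table does not give the learner more information.

*The game.* Let $k\ge1$ be the largest integer with $2^k+2k+1\le A$, so that $k\ge c\log A$. The actions consist of *corners* $b\in\{\pm1\}^k$, *probes* $(j,s)\in\{1,\dots,k\}\times\{\pm1\}$, and at least one idle action. If exactly one player chooses a corner $b$ and exactly one chooses a probe $(j,s)$, the latter pays $sb_j$ to the former. All other payoffs are zero. This game is symmetric and zero-sum.

*The opponents.* Set
$$\epsilon=\tfrac14\min\{1,(kV/T)^{1/3}\},\qquad\ell=\lfloor k/(6\epsilon^2)\rfloor\ge k/(12\epsilon^2).$$
For $\theta\in\{\pm1\}^k$, let $y_\theta$ play the probe $(j,s)$ with probability $(1+\epsilon s\theta_j)/(2km)$, and a fixed idle action otherwise. In each block of $\ell$ rounds, all opponents use $y_\theta$ for a fresh uniform $\theta$.

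Exactly one opponent probes with probability $\beta=(1-1/m)^{m-1}\in[1/e,1/2]$. A corner $b$ therefore earns $\beta\epsilon\langle b,\theta\rangle/k$, and every other action earns zero. Thus $u^\dagger=\beta\epsilon$, and
$$V_T\le2\beta\epsilon T/\ell\le12\epsilon^3T/k\le V .$$

*The bound.* Flipping $\theta_j$ changes $y_\theta$ by a KL divergence of
$$\frac\epsilon{km}\log\frac{1+\epsilon}{1-\epsilon}\le\frac{3\epsilon^2}{km}.$$
The at most $m\ell$ samples of a block thus have divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $b^t$ be the learner's corner in round $t$, with $b^t=0$ if she plays another action. Conditioning on the earlier blocks and on the other coordinates of $\theta$ gives $\mathbb E[b_j^t\theta_j]\le1/2$ for every $j$. Each round therefore has expected payoff at most $\beta\epsilon/2\le u^\dagger-\epsilon/(2e)$. ∎

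#### C.3.3 Proof of Theorem 8

The opponents hide a random sign and use their own past actions to cancel whatever the learner infers about it.

*The opponents.* Let $k=\lceil\rho^{-1/2}\rceil\le2\rho^{-1/2}$. Divide time into blocks of $2k$ rounds, indexed by $j=0,\dots,2k-1$, and draw an independent uniform sign $\theta$ for each block. For $0\le j\le2k$, set
$$s_j=\frac{\min\{j,2k-j\}}{32k^2}\le\frac1{32k},\qquad\xi_j=s_j(\theta-\mu_j).$$
Here $\mu_j$ is the posterior mean of $\theta$ given the opponents' actions in the earlier rounds of the block. It is defined recursively, starting from $\mu_0=0$. In round $j$, both opponents play $1$ with probability $\frac12+\xi_j$.

*Step lengths.* Given the past actions, the two possible values of $\frac12+\xi_j$ lie in $[\frac7{16},\frac9{16}]$ and differ by $2s_j$. Each observed action therefore changes the posterior log-odds $\Lambda$ by at most $8s_j$. There are two such actions per round, and the posterior mean is $\tanh(\Lambda/2)$. Hence
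$$|\mu_{j+1}-\mu_j|\le8s_j\le\frac1{4k},\qquad|\mu_j|\le\frac12 .$$
It follows that
$$|\xi_{j+1}-\xi_j|\le\frac2{32k^2}+\frac1{32k}\cdot\frac1{4k}\le\frac\rho8 .$$
This also covers block boundaries, because $\xi_{2k}=\xi_0=0$.

For $n=3$, Lemma 9 reads
$$u_\xi(a)=\tfrac23(2a-1)\xi-\tfrac43\xi^2 .$$
On the range $|\xi|\le1/16$, the Hellinger step and the change in $u_\xi$ are both at most twice the change in $\xi$. Thus $h_t\le\rho$ and $\nu_t\le\rho$.

*The bound.* Given all past actions, $\xi_j$ has mean zero and is independent of the learner's current action. Also $|\xi_j|\ge s_j/2$. Her expected payoff in round $j$ is therefore
$$-\tfrac43\,\mathbb E\xi_j^2\le-s_j^2/3 .$$
A complete block costs at least $\frac13\sum_js_j^2\ge c/k$ in expectation, and an incomplete block has nonpositive expected payoff. Since $T\ge2k$, there are at least $T/(4k)$ complete blocks. Hence $\mathbb E[u_{\rm avg}(T)]\le-c/k^2$, and $k^2\le4/\rho$ completes the proof. ∎
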